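# An Amplitude Scan Determines a Gapped Multi-Qubit Pulse When Ground States Determine the Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

An analog quantum device can run one control pulse at different overall amplitudes or, equivalently, at different speeds. Dong, Kang and Niu used such a scan to reconstruct a single-qubit drive without interrupting it, and posed the problem for general Hamiltonians. We treat finite-dimensional systems of any size, driven by Lipschitz pulses with a nondegenerate ground state. If, within the control family, the Hamiltonian is a Lipschitz function of its ground state, then the final states reached from the initial ground state determine the whole pulse, with bi-Lipschitz stability. This covers phase-modulated drives of equal strength with arbitrary unknown time-dependent Ising couplings. For open affine families we give a necessary and sufficient condition for identifiability. For a fixed compact family, a known initial state and bounded adiabatic action, a direct algorithm using amplitudes of both signs reaches $L^2$ error $\epsilon$ in $O(\epsilon^{-2}\log^2(1/\epsilon))$ runs. This is optimal for that input state up to the logarithms. The stability constant has no explicit dependence on dimension. It is exponential in the adiabatic action, and we show that this is unavoidable.

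## I. Introduction

The waveform that an analog simulator experiences differs from the one that was programmed. Measuring it is difficult, because stopping the evolution or inserting gates changes the waveform. Dong, Kang and Niu [1] therefore asked how a pulse can be recovered from complete runs alone. For one qubit with an unknown drive phase, they scan the drive amplitude and invert the data by quantum signal processing (QSP). Their proposed multi-qubit applications rely on a reduction to two-level subspaces, and they leave general multi-qubit Hamiltonians open.

Other rigorous methods for time-dependent many-body Hamiltonians use access to intermediate times, through chosen stopping times [2], continuous measurement [3] or interleaved circuits [4]. The two-level method does not extend directly. It is a form of layer stripping for the SU(2) nonlinear Fourier transform [5–7], where a single known transition frequency converts the scan into a clock. The inverse theory of larger first-order systems likewise takes the eigenvalues multiplying the spectral parameter as known [8, 9]. In an interacting system the transition frequencies are unknown, change with time and may cross.

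Here we show that the excited spectrum need not be resolved at all. We derive a sum rule for the infidelity between two evolutions, integrated over the amplitude. Its main term is the nonnegative quantity in the Hohenberg–Kohn argument [10]. Learning the pulse thus reduces to the static question of whether a ground state determines its Hamiltonian [10–12]. We obtain a stability theorem, exact identifiability criteria and a reconstruction algorithm with nearly optimal dependence on precision. Our use of Plancherel-type identities and energy estimates follows ideas from scalar layer stripping [13, 14]. To our knowledge, the sum rule and the reduction to ground states are new.

## II. Results

### Quantum System Driven by a Scaled Pulse

All Hamiltonians are traceless and act on a finite-dimensional space. A *pulse* is a Lipschitz path $H(t)$, $t\in[0,1]$, whose lowest eigenvalue $E(t)$ is simple at every time. Write $P=|g\rangle\langle g|$ for the ground-state projector and $K=H-E\ge0$. At amplitude $\omega$, the propagator and the output state are

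$$U(\omega)=\mathcal T\exp\Big(-i\omega\int_0^1H(t)\,dt\Big),\qquad \rho(\omega)=U(\omega)P(0)U(\omega)^\dagger .$$

For $\omega>0$, this is also the result of running the schedule $H$ in total time $\omega$, as a quantum annealer does.

**Problem.** For which families of Hamiltonians does $\rho(\cdot)$, or the channel of $U(\cdot)$, determine the pulse? How many runs does reconstruction take?

We measure errors by

$$\|W\|_\circ=\min_{c\in\mathbb R}\|W-c\|,\qquad d(H_0,H_1)^2=\int_0^1\|H_1(t)-H_0(t)\|_\circ^2\,dt .$$

For traceless $W$, the norm $\|W\|_\circ$ is within a factor of two of the operator norm.

Two parameters govern the answer. The first is the *adiabatic action*. With the phase of $g$ fixed by $\langle g,\dot g\rangle=0$, it is

$$\mathcal A[H]=\int_0^1\langle\dot g,K^{-1}\dot g\rangle\,dt\le\frac1{\Delta^3}\int_0^1\|\dot H\|^2dt,$$

where $\Delta$ is the minimum gap above the ground state. The second parameter is static. For two Hamiltonians put

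$$B(H_0,H_1)=\operatorname{Tr}[(H_1-H_0)(P_0-P_1)]=\langle g_0,K_1g_0\rangle+\langle g_1,K_0g_1\rangle\ge0 .$$

A family $\mathcal M$ of Hamiltonians with nondegenerate ground states is *$\kappa$-rigid* if

$$\|H_1-H_0\|_\circ^2\le\kappa\,B(H_0,H_1)\qquad\text{for all }H_0,H_1\in\mathcal M .$$

A compact family is rigid for some $\kappa$ exactly when $H$ is a Lipschitz function of $P$ (Lemma 9). The model of [1], $H=\cos\phi\,X+\sin\phi\,Y$, has $\kappa=1$ and $\mathcal A=\frac18\int\dot\phi^2dt$.

### Stability of the Amplitude Scan

We compare two scans through the weighted infidelity

$$\mathcal D=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Tr}[\rho_0(\omega)\rho_1(\omega)]}{\omega^2}\,d\omega .$$

**Theorem 1 (Stability and uniqueness).** Let $H_0,H_1$ be pulses in a $\kappa$-rigid family.

(a) If they have the same initial ground state and action at most $A$, then

$$\tfrac12e^{-16\kappa A}\int_0^1B(H_0(t),H_1(t))\,dt\ \le\ \mathcal D\ \le\ \tfrac32e^{16\kappa A}\int_0^1B(H_0(t),H_1(t))\,dt .$$

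In particular,

$$d(H_0,H_1)^2\le2\kappa\,e^{16\kappa A}\,\mathcal D. \tag{1}$$

(b) If their output states, or their channels, agree for all $\omega$ in some open interval, then $H_0=H_1$. No assumption on the initial states is needed here.

The pulses need not be close to each other, and their excited levels may be degenerate or cross. The weight $\omega^{-2}$ is integrable at infinity, so errors at large amplitudes do not accumulate.

The quantitative results of this paper use both signs of $\omega$. For real Hamiltonians $\rho(-\omega)=\overline{\rho(\omega)}$, so positive run times suffice.

Theorem 1 also allows a known bounded drift that does not scale with $\omega$. Its proof uses rigidity only at equal times, and that property survives passage to the interaction picture. The action is then that of the rotated pulse.

### Which Control Families Can Be Characterized

Controls usually enter the Hamiltonian linearly. In that case the criterion is exact.

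**Theorem 2 (Identifiability criteria).** Let $\mathcal W$ be a real linear space of Hamiltonians, and let $\mathcal U$ be a relatively open subset of an affine space $H_*+\mathcal W$.

(a) Suppose that every $H\in\mathcal U$ has a nondegenerate ground state. The output states $\rho(\cdot)$ distinguish all pulses in $\mathcal U$ if and only if no such ground state is an eigenvector of a nonzero $W\in\mathcal W$.

(b) Suppose that every $H\in\mathcal U$ has simple spectrum. The channels of $U(\cdot)$ distinguish all pulses in $\mathcal U$ if and only if no $H\in\mathcal U$ commutes with a nonzero $W\in\mathcal W$.

The condition in (a) says that the ground-state covariance matrix of the controls, studied by Qi and Ranard [11], is positive definite. Both conditions exclude $W=H$. This is necessary because reparametrizing time leaves every $U(\omega)$ unchanged, so the family must fix a clock, for example through one known coefficient.

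With three or more levels, fixing the clock is not enough. Let a smooth $W(t)$ commute with $H(t)$ and vanish at both ends, and let $U_t$ be the propagator up to time $t$. Then $\frac d{dt}(U_t^\dagger WU_t)=U_t^\dagger\dot WU_t$. The perturbation $\dot W$ therefore changes no $U(\omega)$ to first order. This is the zero-curvature mechanism of integrable time-dependent Hamiltonians [15].

For the interacting version of the model in [1], rigidity holds without any genericity assumption.

**Corollary 3 (Driven Ising systems).** For every $n$ and $J$, the $n$-qubit family

$$H=\sum_{i=1}^n(\cos\phi_i\,X_i+\sin\phi_i\,Y_i)+V,\qquad V\text{ diagonal},\quad\|V\|\le J,$$

is rigid. Hence a scan of the overall amplitude determines all Lipschitz phases $\phi_i(t)$ modulo $2\pi$, together with any Lipschitz diagonal interaction $V(t)$.

The term $V(t)$ may contain detunings, $ZZ$ crosstalk, Rydberg interactions or an annealing cost function of any range and body order. No two-level subspace is needed.

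### Reconstruction from Finitely Many Shots

A *run* prepares $P(0)$, applies the full pulse once at a chosen amplitude, and returns the output. Our algorithm uses one static subroutine. Given a vector $b$, it finds

$$\min_{H\in\mathcal M}\ \langle b,(H-E(H))\,b\rangle \tag{2}$$

and a corresponding $H$, to additive accuracy $\epsilon^2$. Since $E(H)$ is concave, (2) is a convex program when $\mathcal M$ is convex.

**Theorem 4 (End-to-end performance).** Let $\mathcal M$ be a compact $\kappa$-rigid family on $n$ qubits, with gap at least $\Delta$ and $\|K\|\le\sigma$. Consider pulses in $\mathcal M$ with a known initial Hamiltonian and action at most $A>0$. There are constants $C,\epsilon_0>0$, depending only on $(\kappa,A,\sigma,\Delta)$, such that (a) and (b) hold for $\epsilon\le\epsilon_0$.

(a) The nonadaptive protocol in the Methods uses $O(1/\epsilon)$ amplitudes of size $O(1/(\sigma\epsilon))$ and

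$$O\big(5^n\epsilon^{-2}\log^2(1/\epsilon)\big)$$

runs with single-qubit measurements. With probability at least $0.9$, it returns $\hat H$ with $d(\hat H,H)\le C\epsilon$. This remains true if each tomographic estimate has a bias of Frobenius norm at most $\epsilon$.

(b) For fixed $(\kappa,A,\sigma,\Delta)$, post-processing takes $\mathrm{poly}(2^n,1/\epsilon)$ arithmetic operations and $\mathrm{poly}(1/\epsilon)$ calls to (2).

(c) Suppose that $\mathcal M$ contains a $C^1$ curve leaving the initial Hamiltonian with nonzero velocity. Then reaching error $\epsilon$ with probability $0.9$ requires $\Omega(\epsilon^{-2})$ runs, even with adaptive amplitudes and joint measurements.

Up to logarithms, the entire waveform therefore has the same cost in $\epsilon$ as a single parameter. The bias allowance covers small preparation, measurement and decoherence errors. For comparison, the single-qubit bound in [1] corresponds to $O(\epsilon^{-5/2})$ runs for smoother pulses, in a pointwise rather than an $L^2$ metric.

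### Local Pulses in Large Systems

Because (1) contains no dimension, a few control lines can be calibrated inside an arbitrarily large interacting system.

**Theorem 5 (Size-independent number of runs).** Let $H_*$ be a known sum of terms of norm at most one, each acting on at most $k$ qubits, with each qubit in at most $k$ terms. Let $h_1,\dots,h_p$ have norm at most one and act on at most $k$ qubits each. Let

$$\mathcal M=\Big\{H_*+\sum_au_ah_a:\ u\in\mathcal B\Big\},\qquad\mathcal B\subseteq[-1,1]^p .$$

Assume throughout $\mathcal M$ that the gap is at least $\Delta>0$ and that $\operatorname{Var}_g(\sum_ay_ah_a)\ge\nu|y|^2$ for all $y\in\mathbb R^p$, where $\nu>0$.

Then any $\ell$-Lipschitz control $u(t)\in\mathcal B$ with known $u(0)$ can be estimated to $L^2$ error $\epsilon\le1$, with probability $0.9$, from $C\epsilon^{-3}$ runs followed by random Clifford measurements. The constant $C$ depends only on $(k,p,\Delta,\nu,\ell)$.

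This theorem bounds the number of experiments only. We do not claim that its estimator is computationally efficient.

### Necessity of the Exponential Factor

**Theorem 6 (Nearly invisible pulses).** For all large $A$, the single-qubit model contains two pulses with the same initial Hamiltonian and action at most $A$ such that

$$d(H_0,H_1)^2\ge\frac1A,\qquad\sup_{\omega\in\mathbb R}\big(1-\operatorname{Tr}[\rho_0(\omega)\rho_1(\omega)]\big)=O(e^{-2A/3}).$$

They satisfy $\mathcal D=O(e^{-2A/3})$, and distinguishing them takes $\Omega(e^{2A/3})$ runs.

Thus the exponent in (1) has the correct order in $A$. The examples are self-induced-transparency pulses [16], whose position in time is almost invisible at the output.

## III. Discussion

A family that can be identified stably from its ground states in equilibrium can also be identified along any Lipschitz schedule, from end-to-end runs with one tunable parameter. In the language of adiabatic computation, the final state as a function of run time is then a complete record of the schedule.

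The main limitation is conditioning. When all qubits are driven at once, $\kappa$ and $A$ grow with their number. Uniqueness still holds, but we do not obtain a cost polynomial in system size. Theorem 6 rules out a subexponential bound in $A$ in general, though it leaves room for one that exploits locality. Pulses that close the gap also remain open.

## IV. Methods

### A Sum Rule for the Infidelity

Let $\mathcal D(t)$ be the quantity $\mathcal D$ for two evolutions stopped at time $t$. It appears only in the analysis.

**Lemma 7 (Sum rule).** Take any two pulses with the same initial ground state and action at most $A$. Then $\mathcal D(t)$ is Lipschitz, and almost everywhere

$$\dot{\mathcal D}=B(H_0,H_1)+R,\qquad|R|\le4\|H_1-H_0\|_\circ\sqrt{2A\,\mathcal D}.$$

The mechanism is analyticity. On two copies of the system, the infidelity is half the squared norm of a vector that is analytic in $\omega$. The leading part of the amplitude integral can then be moved toward long imaginary times, where only the ground states survive. Rigidity lets $B$ absorb the remainder.

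### Reconstruction by Ground-State Layer Stripping

Set

$$L=\lceil1/\epsilon\rceil,\quad\omega_j=(j+\tfrac12)\frac\pi\sigma,\quad\Sigma=\sum_{j=-L}^{L-1}\frac1{|j+\frac12|},\quad\lambda=50A,\quad\Lambda=\frac1\epsilon .$$

**1. Sample.** For $-L\le j<L$, perform $M_j=\lceil5^n\Sigma\,\epsilon^{-2}/|j+\frac12|\rceil$ independent runs at $\omega_j$. Measure each qubit in a random Pauli basis, with outcome $|s_i\rangle$. Average the snapshots $\bigotimes_i(3|s_i\rangle\langle s_i|-1)$ of [17] to obtain $\hat\rho_j$. Let $\bar\rho$ be the mean of the $2L$ matrices $\hat\rho_j$, and let $v$ be a unit top eigenvector of $\bar\rho$.

**2. Interpolate.** Form the entire function

$$\hat\rho(\omega)=\bar\rho+(P(0)-\bar\rho)\cos\sigma\omega+\sum_{j=-L}^{L-1}(\hat\rho_j-\bar\rho)\,\frac\omega{\omega_j}\,\frac{\sin\sigma(\omega-\omega_j)}{\sigma(\omega-\omega_j)} .$$

**3. Convert to vectors.** On the line $\operatorname{Re}z=\lambda$, set

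$$\hat\varphi(1,z)=F(\hat\rho(-iz)),\qquad F(M)=\frac{MM^\dagger v}{\max(\|M^\dagger v\|^2,\frac14)} .$$

**4. Strip.** Divide $[0,1]$ into $\lceil\epsilon^{-6}\rceil$ equal steps and proceed backward from $t=1$. At the right endpoint of a step, compute

$$b(t)=\frac\Lambda{2\pi}\int_{\mathbb R}\frac{\hat\varphi(t,z)}{z(\Lambda-z)}\,dy,\qquad z=\lambda+iy. \tag{3}$$

Solve (2) for this vector and use the result as $\hat H$ on the step. Then propagate $\partial_t\hat\varphi=-z\hat K\hat\varphi$ backward across the step.

For exact data, $b(t)$ is proportional to the state evolved in imaginary time at rate $\Lambda$, so it approximates the instantaneous ground state. Step 4 finds the Hamiltonian belonging to that state and removes its effect. We have not optimized the step size.

# Supplementary Information

## A. Notation and Preliminaries

Inner products are antilinear in the first argument, $\|\cdot\|_F$ is the Frobenius norm, and $P^\perp=1-P$. For complex $z$, define

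$$\partial_t\psi=-zK(t)\psi,\qquad\psi(0,z)=g(0),\qquad\chi(t,z)=\psi(t,z)-g(t).$$

The vector $\psi$ is entire in $z$, and $\|\psi\|\le1$ for $\operatorname{Re}z\ge0$. At $z=i\omega$ it is the physical state up to a phase.

**Lemma 8.** Let $\mathcal A[H]\le A$. For $x=\operatorname{Re}z>0$,

$$\|\chi(t,z)\|^2\le\frac{2A}x,\qquad\int_0^1\langle\psi,K\psi\rangle\,dt\le\frac A{x^2}.$$

For every $x\ge0$,

$$\int_{\mathbb R}\|\chi(t,x+iy)\|^2dy\le2\pi A .$$

*Proof.* Since $Kg=0$, we have $\dot\chi=-zK\chi-\dot g$ and $\langle\psi,K\psi\rangle=\langle\chi,K\chi\rangle$. Put $m=-\langle g,\chi\rangle$ and $Q=\int_0^t\langle\chi,K\chi\rangle\,ds$. Then $\dot m=-\langle\dot g,\chi\rangle$, and integrating the derivative of $\|\chi\|^2$ gives

$$\|\chi\|^2+2xQ=2\operatorname{Re}m. \tag{4}$$

Because $\dot g\perp g$, Cauchy–Schwarz gives $|m|\le\sqrt{AQ}$. Equation (4) gives $xQ\le|m|$. Hence $|m|\le A/x$ and $Q\le A/x^2$, which proves the first two bounds.

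By (4), $\operatorname{Re}m$ is nonnegative on the closed right half-plane, where it is also bounded and harmonic. Its Poisson representation gives

$$\frac1\pi\int\frac{x^2}{x^2+y^2}\operatorname{Re}m(t,iy)\,dy=x\operatorname{Re}m(t,x)\le A .$$

Letting $x\to\infty$ yields $\int\operatorname{Re}m(t,iy)\,dy\le\pi A$. By the same representation, the integral is equal on all vertical lines. Now apply (4). ∎

**Lemma 9.** Let $H_0,H_1$ have gap at least $\Delta$ and $\|K_0\|,\|K_1\|\le\sigma$. Put $W=H_1-H_0$, $\theta=\|P_0-P_1\|$ and $f=P_0^\perp Wg_0$, so that $\|f\|^2=\operatorname{Var}_{g_0}(W)$. Then

$$2\Delta\theta^2\le B\le2\sigma\theta^2,\qquad B\le\frac{2\|W\|_\circ^2}\Delta,\qquad\|K_1-K_0\|\le2\|W\|_\circ,$$

and

$$\operatorname{Var}_{g_0}(W)^2\le\langle f,K_1f\rangle\,B. \tag{5}$$

In particular, $B\ge\operatorname{Var}_{g_0}(W)/\sigma$.

*Proof.* The first chain follows from $\Delta P^\perp\le K\le\sigma P^\perp$ and $\theta^2=1-|\langle g_0,g_1\rangle|^2$. Combining it with $B=\operatorname{Tr}[W(P_0-P_1)]\le2\theta\|W\|_\circ$ gives the second bound. The third holds because $E_1-E_0$ lies between the extreme eigenvalues of $W$. Finally, $K_1g_0=(W+E_0-E_1)g_0$, so $\langle f,K_1g_0\rangle=\|f\|^2$. Cauchy–Schwarz for the form $K_1$ gives (5). ∎

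## B. Proofs of Lemma 7 and Theorem 1

### 1. The sum rule

Work on two copies of the system, with swap operator $S$. Define

$$\xi=\psi_0\otimes\psi_1,\qquad\gamma=g_0\otimes g_1,\qquad\eta=(1-S)\xi .$$

The pulse $H_0\otimes1+1\otimes H_1$ has ground state $\gamma$ and action $\mathcal A[H_0]+\mathcal A[H_1]\le2A$. Lemma 8 therefore applies to $\xi-\gamma$.

At $z=i\omega$, the infidelity is

$$I(t,\omega)=\langle\xi,(1-S)\xi\rangle=\tfrac12\|\eta\|^2 .$$

Duhamel's formula gives

$$I(t,\omega)\le\min\big(1,\ \omega^2d(H_0,H_1)^2\big), \tag{6}$$

so $\mathcal D(t)$ is bounded.

With $W=H_1-H_0$, the generator $K_0\otimes1+1\otimes K_1$ is the sum of a Hermitian operator commuting with $S$ and

$$G=\tfrac12(1\otimes W-W\otimes1),\qquad SG=-GS,\qquad\|G\|=\|W\|_\circ .$$

The commuting part does not change $I$, so $\dot I=2\omega\operatorname{Im}\langle\eta,G\xi\rangle$. Let $\mathcal D_\Omega$ be the integral defining $\mathcal D$, restricted to $|\omega|\le\Omega$. Then

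$$\dot{\mathcal D}_\Omega=\frac2\pi\operatorname{Im}\Big\langle\int_{-\Omega}^\Omega\eta\,\frac{d\omega}\omega,\ G\gamma\Big\rangle+\frac2\pi\operatorname{Im}\int_{-\Omega}^\Omega\Big\langle\frac\eta\omega,\ G(\xi-\gamma)\Big\rangle d\omega. \tag{7}$$

*First term.* The initial ground states agree, so $\eta(t,0)=0$ and $\eta/z$ is entire. Move the contour to the right semicircle. Lemma 8 and bounded convergence give

$$\int_{-i\Omega}^{i\Omega}\eta\,\frac{dz}z=i\int_{-\pi/2}^{\pi/2}\eta(t,\Omega e^{i\alpha})\,d\alpha\ \longrightarrow\ i\pi(1-S)\gamma .$$

These integrals have norm at most $2\pi$. Since $SG=-GS$, we have $\operatorname{Re}\langle S\gamma,G\gamma\rangle=0$. The first term of (7) thus converges boundedly to

$$-2\langle\gamma,G\gamma\rangle=\langle g_0,Wg_0\rangle-\langle g_1,Wg_1\rangle=B .$$

*Second term.* By Cauchy–Schwarz and Lemma 8, the integral converges absolutely. For every $\Omega$, this term has modulus at most

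$$\frac2\pi\|G\|\sqrt{2\pi\mathcal D}\sqrt{4\pi A}=4\|W\|_\circ\sqrt{2A\mathcal D}.$$

Integrating (7) in time and letting $\Omega\to\infty$ proves Lemma 7. ∎

### 2. Stability

Rigidity gives $|R|\le4\sqrt{2\kappa AB\mathcal D}\le\frac12B+16\kappa A\,\mathcal D$. Therefore

$$\tfrac12B-16\kappa A\,\mathcal D\le\dot{\mathcal D}\le\tfrac32B+16\kappa A\,\mathcal D,\qquad\mathcal D(0)=0 .$$

Integrating both inequalities proves Theorem 1(a).

### 3. Uniqueness

Output states are real analytic in $\omega$. Agreement on an interval gives agreement everywhere, including at $\omega=0$. The initial states then coincide, and (1) applies.

Suppose instead that the channels agree on an interval. Let $T_a(z)$, $a=0,1$, be the propagator of $\dot\psi=-zK_a\psi$ over $[0,1]$. The identity $T_0\otimes T_1=T_1\otimes T_0$ holds on an imaginary segment, and hence for all $z$.

For $x>0$, $T_a(x)$ is a contraction whose second exterior power has norm at most $e^{-x\Delta}$. By Lemma 8, every limit point as $x\to\infty$ is therefore a rank-one contraction sending $g_a(0)$ to $g_a(1)$. It follows that $T_a(x)\to|g_a(1)\rangle\langle g_a(0)|$. The tensor identity forces the two limits to be proportional, so $P_0(0)=P_1(0)$. The output states now agree on the interval, and the previous case applies. ∎

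## C. Proofs of Theorem 2 and Corollary 3

**Theorem 2(a).** Assume the condition, and take two pulses in $\mathcal U$. The union of their ranges is compact. On it, $\operatorname{Var}_g(W)/\|W\|_\circ^2$ has a positive minimum over nonzero $W\in\mathcal W$. By Lemma 9 this union is rigid, so Theorem 1 applies.

Conversely, suppose that the ground state of $H$ is an eigenvector of $W\ne0$. For small $s$, it is also the ground state of $H+stW$ for all $t\in[0,1]$. That pulse and the constant pulse $H$ have identical outputs.

**Theorem 2(b).** Let $D$ be the dimension. Lift each Hamiltonian to the natural Lie algebra representation on $\bigotimes_{r=1}^{D-1}\bigwedge^r\mathbb C^D$. The lift is linear and injective, and equal channels have equal lifts.

If $e_1,\dots,e_D$ are the eigenvectors of $H$ in increasing order of energy, its lift has the nondegenerate ground state $\bigotimes_r(e_1\wedge\dots\wedge e_r)$. Variances add over the tensor factors. This state is therefore an eigenvector of the lift of $W$ exactly when $W$ preserves every space $\operatorname{span}(e_1,\dots,e_r)$. For Hermitian $W$, that means $[W,H]=0$. Under the stated condition, the argument for (a) makes the lifted ranges rigid, and Theorem 1(b) applies.

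Conversely, if $[W,H]=0$, the pulses $H$ and $H+s\sin(2\pi t)W$ have identical propagators. ∎

**Corollary 3.** The Hamiltonian is the conjugate of $-\sum_iX_i+V$ by the diagonal unitary $\exp(-\frac i2\sum_i(\phi_i+\pi)Z_i)$. By Perron–Frobenius, its ground state is nondegenerate and has no zero amplitude in the computational basis. Writing $1_i$ for the bit string with a single one at position $i$, we have

$$e^{i\phi_i}=-\frac{g(1_i)/g(0)}{|g(1_i)/g(0)|},\qquad V(x)-E=\sum_i\frac{|g(x\oplus1_i)|}{|g(x)|}.$$

Together with $\operatorname{Tr}V=0$, these formulas express $H$ as a smooth function of $P$ wherever all amplitudes are nonzero. The family is compact, so this function is Lipschitz on its ground states, and the gap has a positive minimum. Lemma 9 gives rigidity. ∎

## D. Proof of Theorem 4

In parts 1–4, positive constants $c,C$ depend only on $(\kappa,A,\sigma,\Delta)$. We take $\epsilon$ small enough that $\Lambda\ge4\lambda$.

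### 1. Sampling and interpolation

The output extends to the entire function $\rho(\omega)=\psi(1,i\omega)\psi(1,i\bar\omega)^\dagger$, with $\|\rho(\omega)\|\le e^{\sigma|\operatorname{Im}\omega|}$.

We use two standard facts about an entire function $f$ of exponential type at most $\sigma$ that is square integrable on $\mathbb R$:

$$\int|f|^2=\frac\pi\sigma\sum_{j\in\mathbb Z}|f(\omega_j)|^2,\qquad\int|f(\omega-i\lambda)|^2d\omega\le e^{2\sigma\lambda}\int|f|^2. \tag{8}$$

Put $p_j=\pi^{-2}(j+\frac12)^{-2}$, so that $\sum_{j\in\mathbb Z}p_j=1$. If a matrix function $N$ has type at most $\sigma$, is bounded on $\mathbb R$ and vanishes at zero, then (8) gives

$$\int\frac{\|N(\omega)\|_F^2}{\omega^2}\,d\omega=\pi\sigma\sum_jp_j\|N(\omega_j)\|_F^2. \tag{9}$$

Every snapshot has squared Frobenius norm $5^n$. Hence

$$\mathbb E\sum_{j=-L}^{L-1}p_j\|\hat\rho_j-\mathbb E\hat\rho_j\|_F^2\le\sum_{j=-L}^{L-1}\frac{5^np_j}{M_j}\le\frac{\epsilon^2}{\pi^2}.$$

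By Markov's inequality and the bias assumption, with probability at least $0.9$,

$$\sum_{j=-L}^{L-1}p_j\|\hat\rho_j-\rho(\omega_j)\|_F^2\le6\epsilon^2. \tag{10}$$

We work on this event. The number of runs is at most $5^n\Sigma^2\epsilon^{-2}+2L$, and $\Sigma=O(\log L)$.

Since $\|\rho-P(1)\|_F^2\le2\|\chi\|^2$ for real $\omega$, Lemma 8 and (8) give

$$\sum_{j\in\mathbb Z}\|\rho(\omega_j)-P(1)\|_F^2\le4\sigma A. \tag{11}$$

The sampled indices have $p_j\ge(\pi L)^{-2}$. Thus (10) and (11) imply

$$\|\bar\rho-P(1)\|_F^2\le\frac{6\pi^2L^2\epsilon^2+4\sigma A}L\le C\epsilon .$$

In particular, $|\langle v,g(1)\rangle|\ge0.9$ for small $\epsilon$.

The interpolant equals $P(0)$ at zero, $\hat\rho_j$ at sampled nodes, and $\bar\rho$ at all other nodes. The unsampled weights have sum $O(1/L)$ and maximum $O(1/L^2)$. By (11) and the last display, they contribute at most $C\epsilon^2$ to (9) with $N=\hat\rho-\rho$. Together with (8) and (10), this gives

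$$\int_{\operatorname{Re}z=\lambda}\frac{\|\hat\rho(-iz)-\rho(-iz)\|_F^2}{|z|^2}\,dy\le C\epsilon^2. \tag{12}$$

### 2. From matrices to vectors

For $\operatorname{Re}z\ge\lambda$, Lemma 8 gives $\|\chi\|\le\frac15$, so $0.7\le|\langle v,\psi(1,z)\rangle|\le1$. Define

$$\varphi(t,z)=\frac{\psi(t,z)}{\langle v,\psi(1,z)\rangle}.$$

It solves the same equation as $\psi$.

Write $\rho(-iz)=\psi\tilde\psi^\dagger$ with $\psi=\psi(1,z)$. Its trace is one by analytic continuation, so $\|\tilde\psi\|\ge1$ and $\|\rho(-iz)^\dagger v\|\ge0.7$. Substitution now gives $F(\rho(-iz))=\varphi(1,z)$.

The map $x\mapsto x/\max(\|x\|^2,\frac14)$ is bounded by $2$ and is $4$-Lipschitz. Therefore $\|F(M)-F(M')\|\le(2+4\|M'\|)\|M-M'\|$. Taking $M'=\rho(-iz)$ and using (12), we obtain

$$\int_{\operatorname{Re}z=\lambda}\frac{\|\hat\varphi(1,z)-\varphi(1,z)\|^2}{|z|^2}\,dy\le C\epsilon^2. \tag{13}$$

By Lemma 8, $\varphi(t,z)-g(t)/\langle v,g(1)\rangle$ lies in the Hardy space $H^2$ of $\operatorname{Re}z>\lambda$, with norm at most $C$. The Paley–Wiener theorem gives

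$$\varphi(t,z)=\frac{g(t)}{\langle v,g(1)\rangle}+\int_0^\infty e^{-z\tau}r(t,\tau)\,d\tau,\qquad\int_0^\infty e^{-2\lambda\tau}\|r\|^2d\tau\le C. \tag{14}$$

### 3. Energy estimate

On the line $\operatorname{Re}z=\lambda$, write $(\hat\varphi-\varphi)/z=\int_{\mathbb R}e^{-z\tau}u(t,\tau)\,d\tau$, where $e^{-\lambda\tau}u\in L^2(\mathbb R)$. By Plancherel, (3) becomes

$$b(t)=\varphi(t,\Lambda)+\zeta(t),\qquad\zeta(t)=\Lambda\int_0^\infty e^{-\Lambda\tau}u(t,\tau)\,d\tau .$$

Subtract the equations for $\hat\varphi$ and $\varphi$, and use (14). For $\tau>0$,

$$\partial_tu+\hat K\partial_\tau u=-(\hat K-K)r. \tag{15}$$

On each step, $\hat K\ge0$ is constant. In its eigenbasis, backward propagation translates each component toward smaller $\tau$ or leaves it fixed. The constant term of (14) therefore affects only $\tau\le0$, and (15) needs no boundary condition.

Define

$$w(\tau)=2e^{-2\lambda\tau}-e^{-\Lambda\tau},\qquad\mathcal L(t)=\int_0^\infty w\|u\|^2d\tau .$$

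Then $e^{-2\lambda\tau}\le w\le2e^{-2\lambda\tau}$ and $w'\ge-2\lambda w+\frac12\Lambda e^{-\Lambda\tau}$. Equation (13) and Jensen's inequality give

$$\mathcal L(1)\le C\epsilon^2,\qquad\|\zeta\|^2\le\Lambda\mathcal L. \tag{16}$$

For smooth solutions of (15), integration by parts gives

$$\dot{\mathcal L}=\langle u,\hat Ku\rangle\big|_{\tau=0}+\int_0^\infty w'\langle u,\hat Ku\rangle\,d\tau-2\operatorname{Re}\int_0^\infty w\langle u,(\hat K-K)r\rangle\,d\tau .$$

Drop the nonnegative boundary term, apply Jensen's inequality to the second term, and apply (14) to the third. Integration in time yields

$$\mathcal L(t)+\frac12\int_t^1\langle\zeta,\hat K\zeta\rangle\,ds\le\mathcal L(1)+C\int_t^1\Big(\mathcal L+\sqrt{\mathcal L}\,\|\hat K-K\|\Big)ds. \tag{17}$$

This inequality extends to our data by density, because translations are bounded and strongly continuous in the weighted $L^2$ space.

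### 4. Closing the estimate

Put $q=\sqrt{\sigma/\Delta}$. We work on an interval $[t_0,1]$ on which $\|\zeta\|\le1/(4q)$, and then show that one can take $t_0=0$. On such an interval $\|b\|\le2$.

*Variation within a step.* Backward propagation increases norms by at most $e^{\lambda\sigma}$, so $\hat\varphi(t,z)/z$ has $L^2$ norm at most $C$ on the line. For times $t,t'$ in one step, we have $\|e^{z\hat K(t'-t)}-1\|\le C\min(1,|z||t'-t|)$. Since $|\Lambda-z|\ge|z|$, Cauchy–Schwarz in (3) gives

$$\|b(t)-b(t')\|\le C\Lambda|t-t'|^{1/2}\le C\epsilon^2 .$$

The true Hamiltonian is feasible in (2). Throughout the step, therefore,

$$\langle b,\hat Kb\rangle\le\langle b,Kb\rangle+C\epsilon^2,\qquad\text{so}\qquad\|\hat P^\perp b\|\le q\|P^\perp b\|+C\epsilon. \tag{18}$$

*Error in the ground state.* Abbreviate $a=\varphi(t,\Lambda)$ and $\theta=\|\hat P-P\|$. We have $\|Pa\|\ge\frac45$ and $Pa=b-\zeta-P^\perp a$. Hence

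$$\tfrac12\theta\le\|\hat P^\perp Pa\|\le\|\hat P^\perp b\|+\|\hat P^\perp\zeta\|+\|P^\perp a\|.$$

Also $\|P^\perp b\|\le\|P^\perp a\|+\|\hat P^\perp\zeta\|+\theta\|\zeta\|$. Insert this into (18) and absorb $q\theta\|\zeta\|\le\theta/4$. We obtain

$$\theta^2\le C\big(\langle\zeta,\hat K\zeta\rangle+\langle a,Ka\rangle+\epsilon^2\big). \tag{19}$$

*Conclusion.* Lemma 8 gives $\int_0^1\langle a,Ka\rangle\,dt\le C\epsilon^2$. Lemma 9 and rigidity give

$$\|\hat K-K\|^2\le4\|\hat H-H\|_\circ^2\le8\kappa\sigma\theta^2 .$$

Combine these bounds with (17) and (19), and use Young's inequality on the last term of (17):

$$\mathcal L(t)+c\int_t^1\|\hat H-H\|_\circ^2\,ds\le C\epsilon^2+C\int_t^1\mathcal L\,ds .$$

By Grönwall's inequality, the left side is at most $C\epsilon^2$, with $C$ independent of $t_0$. Equation (16) then gives $\|\zeta\|^2\le C\epsilon$, which is strictly below $1/(4q)^2$ for small $\epsilon$. The same strict bound holds at $t=1$, and $\zeta$ is continuous, so the interval extends to $t_0=0$. This proves (a).

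For (b), note that (18) tolerates an error $O(\epsilon^2)$ in evaluating $b$. By Cauchy–Schwarz, truncating (3) at $|y|\le\epsilon^{-6}$ causes such an error. On the remaining range, the integrand has a Lipschitz constant polynomial in $1/\epsilon$, so a Riemann sum with polynomially many nodes suffices. Each node is propagated independently through $\lceil\epsilon^{-6}\rceil$ matrix exponentials. This proves (b).

### 5. Lower bound

Suppose that two pulses have output overlap at least $1-\delta$ in modulus at every amplitude. Fix two unit vectors with overlap exactly $1-\delta$. For each $\omega$, some isometry maps them to the two outputs, tensored with suitable auxiliary states, since the inner products can be matched. Any adaptive protocol with $N$ runs can thus be simulated from $N$ copies of one of the fixed vectors. These copies have overlap $(1-\delta)^N$, so distinguishing the pulses requires $N=\Omega(1/\delta)$.

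Let $\Gamma$ be the curve in (c), and compare the pulses $\Gamma(0)$ and $\Gamma(st)$. For small $s$, both have action at most $A$, and their distance is $\Theta(s)$. For real $\omega$, the equation for $\chi$ gives $\|\chi\|\le\int\|\dot g\|\,dt=O(s)$. Also $\|g(1)-g(0)\|=O(s)$, so $\delta=O(s^2)$. Choosing $s$ to be a sufficiently large multiple of $\epsilon$ proves (c). ∎

## E. Proof of Theorem 5

Constants here depend only on $(k,p,\Delta,\nu,\ell)$.

**Rigidity and action.** Take two members of $\mathcal M$ with difference $W=\sum_ay_ah_a$, so that $\nu|y|^2\le\|W\|_\circ^2\le p|y|^2$. In the notation of Lemma 9,

$$\langle f,K_1f\rangle\le\tfrac12\langle g_0,[W,[H_0,W]]g_0\rangle+2\|W\|_\circ\|f\|^2\le C|y|^2,$$

because only boundedly many terms of $H_0$ overlap $W$. By (5), $B\ge\nu^2|y|^2/C$. Hence $\kappa$ can be chosen independently of the number of qubits, as can the action bound $A=p\ell^2/\Delta^3$.

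**Choice of amplitudes.** Let $\omega_*=(2\kappa e^{16\kappa A})^{-1}$. Draw $\omega$ from the probability density $\omega_*/(2\omega^2)$ on $|\omega|\ge\omega_*$, and define the Hilbert norm $\|N\|_\mu^2=\mathbb E\|N(\omega)\|_F^2$. By (1) and (6),

$$\|\rho_0-\rho_1\|_\mu^2=\omega_*\int_{|\omega|\ge\omega_*}\frac I{\omega^2}\,d\omega\ge(\pi-2)\,\omega_*^2\,d(H_0,H_1)^2. \tag{20}$$

The upper bound in Theorem 1 and Lemma 9 give $\|\rho_0-\rho_1\|_\mu\le C\,d(H_0,H_1)$. Bounded $\ell$-Lipschitz controls have metric entropy $O(1/r)$ at radius $r\le1$. Their scans therefore have an $r$-net $\{\rho_i\}$ in $\|\cdot\|_\mu$, consisting of at most $e^{C/r}$ admissible scans.

**Estimation.** A random Clifford measurement gives an unbiased snapshot $\tilde\rho$ with $\operatorname{Var}\operatorname{Tr}(O\tilde\rho)\le3\|O\|_F^2$ for every Hermitian $O$ [17]. For distinct net points, put $O_{ij}=(\rho_i-\rho_j)/\|\rho_i-\rho_j\|_\mu$. The statistic $\operatorname{Tr}[O_{ij}(\omega)\tilde\rho]$ has mean $\langle O_{ij},\rho\rangle_\mu$ and second moment at most $4$. Medians of means estimate all these inner products within $r$, with probability $0.9$, from $Cr^{-3}$ runs.

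Return the net point whose inner products have the smallest maximum deviation from the estimates. The net point $\rho_i$ nearest to the truth has deviation at most $2r$, and hence so does the returned point $\rho_j$. Testing against $O_{ij}$ gives $\|\rho_i-\rho_j\|_\mu\le4r$, so $\|\rho_j-\rho\|_\mu\le5r$. Taking $r$ to be a small multiple of $\epsilon$ and using (20) completes the proof. ∎

## F. Proof of Theorem 6

For $t_0=\frac13$ and $t_1=\frac23$, define

$$\phi_a(t)=4\arctan e^{A(t-t_a)}-4\arctan e^{-At_a}.$$

Both phases start at zero and end at $2\pi+O(e^{-A/3})$. With $x=A(t-t_a)$ we have $\dot\phi_a=2A\operatorname{sech}x$, so the action $\frac18\int\dot\phi_a^2\,dt$ is at most $A$.

For large $A$ and $|t-\frac13|\le1/A$, the phase $\phi_0$ lies in $[1.4,4.9]$, while $\phi_1=o(1)$. On this interval $\|H_1-H_0\|_\circ\ge1$, which gives $d^2\ge1/A$.

Expand the state as $\alpha_1g+\alpha_2(-iZg)$, where $g=e^{-i\phi_aZ/2}|-\rangle$. The equation $\dot\psi=-i\omega K\psi$ becomes

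$$\dot\alpha_1=A\operatorname{sech}x\ \alpha_2,\qquad\dot\alpha_2=-A\operatorname{sech}x\ \alpha_1-2i\omega\alpha_2 .$$

Substitution verifies the normalized solution

$$\alpha_1=\frac{2i\omega-A\tanh x}{2i\omega+A},\qquad\alpha_2=-\frac{A\operatorname{sech}x}{2i\omega+A}.$$

At both $t=0$ and $t=1$, it has $|\alpha_2|\le2e^{-A/3}$ for all real $\omega$. By unitarity, $\|\rho_a(\omega)-P_a(1)\|\le4e^{-A/3}$. The two final projectors differ by $O(e^{-A/3})$, so the infidelity is uniformly $O(e^{-2A/3})$.

Equation (9) with $\sigma=2$ gives $\mathcal D=2\sum_jp_jI(1,\omega_j)=O(e^{-2A/3})$. The argument of Section D.5 gives the lower bound on the number of runs. ∎
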